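# An Initial Excitation-based Adaptive Observer in Discrete Time: A Short Convergence Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey, Bandyopadhyay and Bhasin designed an adaptive observer for discrete-time linear time-invariant plants. They stated that its parameter and state errors decay exponentially whenever the input and regressor are bounded and the regressor is initially exciting. Their design contains a filter pole $\sigma\in(-1,1)$ and stores one matrix at a switching instant. We give a short, self-contained proof of this statement for every $\sigma\in(0,1)$, and for $\sigma\in(-1,0]$ whenever the stored matrix is nonsingular. The proof reads the contraction factor off the eigenvalues of one symmetric matrix and needs no Lyapunov difference estimate. The restriction cannot be dropped: for each $\sigma\in(-1,0]$ we give a first-order example that meets all the original hypotheses and in which the parameter error does not tend to zero.

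## I. Introduction

An adaptive observer reconstructs the state of a plant while identifying its parameters from input and output records. Classical designs such as [2] obtain parameter convergence from persistence of excitation (PE), which prevents the signals from ever dying out. Concurrent learning [3], [4] and initial excitation (IE) methods [5], [6] avoid PE by storing informative data and reusing them at every later step.

Dey, Bandyopadhyay and Bhasin [1] applied the IE approach to multivariable discrete-time observers. Their Theorem 1 asserts exponential convergence of the parameter and state errors. Its proof, the only one known to us, expands the increment of a quadratic Lyapunov function and bounds it with trace and Frobenius-norm inequalities. It also uses a lemma, referred to [6] for proof, which says that the stored matrix is positive definite.

In this note, we replace the Lyapunov calculation by the exact norm of the error transition matrix, and we prove the required lemma directly. Both ingredients are standard. The first is the textbook analysis of Richardson's iteration [7, Ch. 4]. The second compares a weighted Gramian with an unweighted one, as is done in continuous time in, for example, [8, Lemma 2]. That comparison needs positive weights, whereas [1] allows any filter pole $\sigma\in(-1,1)$. For $\sigma\le0$, both the lemma and the theorem of [1] turn out to be false as stated.

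*Contributions:* For a bounded input and a bounded, initially exciting regressor, Theorem 1 proves exponential convergence if $\sigma\in(0,1)$ or, more generally, if the stored matrix is nonsingular. This includes every case in which the positive definiteness used in [1] holds. Proposition 1 shows that nonsingularity is necessary for convergence from all initial estimates when the input sequence is fixed and the regressor is square summable. Section VI gives a counterexample to the unrestricted statement for each $\sigma\in(-1,0]$. The convergence proof consists of Lemma 1 and Theorem 1 alone, and it invokes no result from the references.

*Notations:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\operatorname{tr}$ is the trace, $\lambda_{\min}$ is the least eigenvalue, and $\otimes$ is the Kronecker product. The symbol $\operatorname{col}$ stacks its arguments vertically. Inequalities between symmetric matrices refer to the semidefinite order.

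## II. Preliminaries

We use the excitation condition of [1], writing $T$ for the time called $t_{SIE}$ there.

**Definition 1.** A bounded sequence of matrices $W_t$ with $N$ columns is *strongly initially exciting* (SIE) at an integer time $T\ge N$ if, for some $\zeta>0$,

$$\sum_{i=0}^{T-1}W_i^\top W_i\ \ge\ \zeta I_N. \tag{1}$$

## III. Problem Formulation

The plant is

$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t, \tag{2}$$

with $u_t\in\mathbb R^m$, $y_t\in\mathbb R^q$, $x_t\in\mathbb R^n$ and $n=qr$. It is in block observer form: $C=[\,I_q\ \ 0\,]$, and the last $n-q$ columns of $A$ are $\operatorname{col}(I_{n-q},0)$. The first $q$ columns of $A$, the matrix $B$ and the state must be estimated from $u$ and $y$.

## IV. The Adaptive Observer

The construction in this section is that of [1].

### A. First Filter

Choose a Schur stable matrix $F$ with the same last $n-q$ columns as $A$, so that $(A-F)x_t=(A-F)C^\top y_t$. Let the vector $p$ list the rows of $(A-F)C^\top$ and then those of $B$. (In [1] the entries are listed by columns, but the matrix $Z_t$ requires rows.) Then

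$$x_{t+1}=Fx_t+Z_tp,\qquad Z_t=[\,I_n\otimes y_t^\top\ \ \ I_n\otimes u_t^\top\,].$$

The unknown vector is $\psi=\operatorname{col}(p,x_0)\in\mathbb R^N$, where $N=qn+mn+n$. Define

$$M_{t+1}=FM_t+Z_t,\qquad M_0=0,\qquad w_t=C[\,M_t\ \ F^t\,]. \tag{3}$$

Induction on $t$ gives $x_t=[\,M_t\ \ F^t\,]\psi$, and hence $y_t=w_t\psi$. An estimate $\hat\psi_t$ yields the state estimate $\hat x_t=[\,M_t\ \ F^t\,]\hat\psi_t$. The errors $\tilde\psi_t=\psi-\hat\psi_t$ and $\tilde x_t=x_t-\hat x_t$ are therefore related by

$$\tilde x_t=[\,M_t\ \ F^t\,]\tilde\psi_t. \tag{4}$$

### B. Extended Regression

Fix $\alpha\in(0,1)$ and put $\beta=1-\alpha$. Let $W_t=\operatorname{col}(w_t^{(0)},\dots,w_t^{(N-1)})$, where $w_t^{(0)}=w_t$ and

$$w_{t+1}^{(i)}=\alpha w_t^{(i)}+\beta w_t^{(i-1)},\qquad w_0^{(i)}=0,\qquad 1\le i<N. \tag{5}$$

Form $Y_t$ from $y_t$ in the same way. By linearity, $Y_t=W_t\psi$.

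### C. Second Filter

For $\sigma\in(-1,1)$, and starting from $S_0=0$ and $\rho_0=0$, let

$$S_{t+1}=\sigma S_t+W_t^\top W_t,\qquad \rho_{t+1}=\sigma\rho_t+W_t^\top Y_t. \tag{6}$$

Again by linearity, $\rho_t=S_t\psi$.

### D. Update Law

The pair $(S_T,\rho_T)$ is stored at a time $T$ at which (1) holds. Put $\eta_t=0$ for $t<T$ and $\eta_t=1$ for $t\ge T$. With gains $\kappa_1,\kappa_2,\kappa_3>0$, the estimate evolves by

$$\hat\psi_{t+1}=\hat\psi_t+\frac{g_t}{1+\operatorname{tr}G_t}, \tag{7}$$

where

$$\begin{aligned}
g_t&=\kappa_1W_{t+1}^\top(Y_{t+1}-W_{t+1}\hat\psi_t)+\kappa_2S_{t+1}^\top(\rho_{t+1}-S_{t+1}\hat\psi_t)+\kappa_3\eta_tS_T^\top(\rho_T-S_T\hat\psi_t),\\
G_t&=\kappa_1W_{t+1}^\top W_{t+1}+\kappa_2S_{t+1}^\top S_{t+1}+\kappa_3\eta_tS_T^\top S_T .
\end{aligned}$$

The matrix $G_t$ is written $\Gamma_t^\top\Gamma_t$ in [1].

## V. Convergence Analysis

We begin with the stored matrix.

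**Lemma 1.** *If (1) holds and $\sigma\in(0,1)$, then $S_T$ is positive definite.*

*Proof:* By (6),

$$S_T=\sum_{i=0}^{T-1}\sigma^{T-1-i}\,W_i^\top W_i. \tag{8}$$

Every weight is at least $\sigma^{T-1}$, so $S_T\ge\sigma^{T-1}\zeta I$. ∎

The main result follows.

**Theorem 1.** *Let $u_t$ and $W_t$ be bounded, and let $W_t$ be SIE at $T$. Suppose that $\sigma\in(0,1)$, or that $\sigma\in(-1,0]$ and $S_T$ is nonsingular. Then there are $\kappa\in(0,1)$ and $c<\infty$ such that, for all $t\ge T$,*

$$\|\tilde\psi_t\|\le(1-\kappa)^{t-T}\|\tilde\psi_0\|,\qquad \|\tilde x_t\|\le c\,(1-\kappa)^{t-T}\|\tilde\psi_0\|.$$

*Proof:* Since $Y_t=W_t\psi$ and $\rho_t=S_t\psi$, we have $g_t=G_t\tilde\psi_t$. Thus

$$\tilde\psi_{t+1}=P_t\tilde\psi_t,\qquad P_t=I-\frac{G_t}{1+\operatorname{tr}G_t}. \tag{9}$$

As $G_t\ge0$, its eigenvalues lie in $[0,\operatorname{tr}G_t]$. The symmetric matrix $P_t$ therefore has its eigenvalues in $(0,1]$, and

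$$\|P_t\|=1-\frac{\lambda_{\min}(G_t)}{1+\operatorname{tr}G_t}\le1. \tag{10}$$

For $t\ge T$, the numerator is at least $\mu=\kappa_3\lambda_{\min}(S_T^\top S_T)$, which is positive by Lemma 1 or by hypothesis. The stable filter (6) has a bounded input, so $S_t$ is bounded and $L=\sup_t\operatorname{tr}G_t$ is finite. The first bound follows with $\kappa=\mu/(1+L)$.

The output $y_t=w_t\psi$ is bounded because $w_t$ is a block of $W_t$. Hence the stable filter (3) also has a bounded input, and $c=\sup_t\|[\,M_t\ \ F^t\,]\|$ is finite. The second bound follows from (4). ∎

*Remark 1.* The Lyapunov argument of [1] bounds the one-step factor by the square root of (10), so the exact value doubles the guaranteed exponent. The assumption in [1] that the input is stabilizing is not needed separately.

*Remark 2.* For fixed data $W_0,\dots,W_{T-1}$ satisfying (1), formula (8) makes $\det S_T$ a polynomial in $\sigma$ that is positive at $\sigma=1$. Theorem 1 thus excludes only finitely many values of $\sigma$, none of them positive. A small change of design removes even these: store $\big(\sum_{i<T}W_i^\top W_i,\ \sum_{i<T}W_i^\top Y_i\big)$ in place of $(S_T,\rho_T)$. The same proof then applies to every $\sigma\in(-1,1)$, with $\mu\ge\kappa_3\zeta^2$.

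The rest of the note shows that the hypothesis on $S_T$ cannot be removed for the original design.

**Proposition 1.** *Fix the plant, its initial state and the input sequence. Suppose that $\sum_t\|W_t\|^2<\infty$ and that $S_T$ is singular. Then $\tilde\psi_t\not\to0$ for every $\hat\psi_0$ outside a proper affine subspace of $\mathbb R^N$.*

*Proof:* Take a unit vector $v$ with $S_Tv=0$. By (6),

$$\sum_t\|S_t\|\le\frac1{1-|\sigma|}\sum_t\|W_t\|^2<\infty .$$

Hence $\|G_tv\|\le\kappa_1\|W_{t+1}\|^2+\kappa_2\|S_{t+1}\|^2$ is summable. Choose $\tau$ with $\sum_{t\ge\tau}\|G_tv\|\le\frac12$.

The derivation of (9) and (10) used no hypothesis on $S_T$, so each $P_t$ is invertible and has norm at most one. Choose $\tilde\psi_0$ so that $\tilde\psi_\tau=v$. For $t\ge\tau$ we then have $\|\tilde\psi_t\|\le1$ and, by (9),

$$|v^\top\tilde\psi_{t+1}-v^\top\tilde\psi_t|\le\|G_tv\|.$$

Summing gives $v^\top\tilde\psi_t\ge\frac12$ for all $t\ge\tau$. The initial errors that lead to convergence form a linear subspace, and this choice lies outside it. ∎

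## VI. Examples

### A. Failure for Each $\sigma\in(-1,0]$

Take the stable scalar plant $x_{t+1}=u_t$, $y_t=x_t$, with $F=0$ and arbitrary positive gains. Then $N=3$ and

$$w_0=[\,0\ \ 0\ \ 1\,],\qquad w_t=[\,y_{t-1}\ \ u_{t-1}\ \ 0\,]\quad(t\ge1).$$

The inputs below vanish after two steps. They are therefore bounded and stabilizing, and $W_t$ decays exponentially by (5). By Proposition 1, it suffices to arrange that (1) holds and $S_T$ is singular.

*The case $-1<\sigma<0$.* Let $x_0=0$, $u_0=1$, and $u_t=0$ for $t\ge1$. Then

$$W_0=\begin{bmatrix}0&0&1\\0&0&0\\0&0&0\end{bmatrix},\quad
W_1=\begin{bmatrix}0&1&0\\0&0&\beta\\0&0&0\end{bmatrix},\quad
W_2=\begin{bmatrix}1&0&0\\0&\beta&\alpha\beta\\0&0&\beta^2\end{bmatrix}.$$

The first rows show that (1) holds with $T=3$ and $\zeta=1$. By (8),

$$S_3=\begin{bmatrix}1&0&0\\0&\beta^2+\sigma&\alpha\beta^2\\0&\alpha\beta^2&\alpha^2\beta^2+\beta^4+\sigma\beta^2+\sigma^2\end{bmatrix},$$

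so

$$\det S_3=(\beta^2+\sigma)(\beta^4+\sigma\beta^2+\sigma^2)+\sigma\alpha^2\beta^2 .$$

This equals $(1+\sigma)(1+\sigma+\sigma^2)>0$ at $\alpha=0$, and $\sigma^3<0$ at $\alpha=1$. It therefore vanishes at some $\alpha\in(0,1)$.

*The case $\sigma=0$.* Let $\alpha=\frac12$, $x_0=16$, $u_0=-4$, $u_1=1$, and $u_t=0$ for $t\ge2$. Then $w_2=[\,-4\ \ 1\ \ 0\,]$, $w_1=-4w_2$ and $w_3=[\,1\ \ 0\ \ 0\,]$. The rows $w_0,w_1,w_2$ span only a plane, and $w_3$ lies outside it. Hence (1) first holds at $T=4$. However, $S_4=W_3^\top W_3$, and

$$W_3=\begin{bmatrix}1&0&0\\2&-\frac12&\frac18\\4&-1&\frac14\end{bmatrix}$$

is singular.

In both cases $T$ is the first admissible switching time, as in Algorithm 1 of [1]. All hypotheses of [1, Theorem 1] hold, yet the parameter error fails to tend to zero for almost every initial estimate.

### B. The Simulation of [1]

That simulation has $q=1$, $N=12$, $\beta=37/50$ and $\sigma=-49/50$, and it reports $T=12$. Taking this value as given, we show that $S_T$ is nonsingular but not positive definite. The simulation thus meets the condition on $S_T$ in Theorem 1, although it lies outside the argument of [1].

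Put $\Phi=\operatorname{col}(w_0,\dots,w_{11})$. By (5), $W_i=L_i\Phi$ for $i\le11$, where the entries of $L_i$ are integer polynomials in $\beta$. Condition (1) forces $\Phi$ to be invertible, and

$$S_{12}=\Phi^\top H\Phi,\qquad H=\sum_{i=0}^{11}\sigma^{11-i}L_i^\top L_i .$$

The row $w_{10}$ enters only $W_{10}$, with coefficient $1$, and $W_{11}$, with coefficient $\beta$. The corresponding diagonal entry of $H$ is $\sigma+\beta^2<0$, so $S_{12}$ is not positive definite.

At $\beta=0$ we have $H=\operatorname{diag}(\sigma^{11},\dots,\sigma,1)$. Hence $\det H=\sigma^{66}+\beta\,h(\beta,\sigma)$ for an integer polynomial $h$. Substitute the given values and multiply by a large power of $50$. The second term becomes a multiple of $37$ and the first does not, so $\det H\ne0$.

## VII. Conclusion

For the observer of [1], with bounded signals and initial excitation, exponential convergence follows from the single identity (10) once the stored matrix is nonsingular. A filter pole in $(0,1)$ guarantees nonsingularity. For each pole in $(-1,0]$, there are admissible data and tunings for which the stored matrix is singular and parameter convergence fails. Storing the unweighted Gramian restores the guarantee on the whole interval $(-1,1)$.
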